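# Tight Sample Complexity for Average-reward MDPs Beyond Mixing Time and Bias Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many generative-model samples are needed to find an $\epsilon$-optimal policy of an average-reward Markov decision process with $A_{\rm tot}$ state-action pairs. Suppose that, for every policy, stationary trajectories of length at least $m$ estimate its average reward with standard deviation at most $\epsilon/30$. We show that $O(m\log(A_{\rm tot}/\delta))$ oblivious samples per pair then suffice, with probability $1-\delta$. The same holds for $m=t_{\rm rel}/\epsilon^2$, where $t_{\rm rel}$ bounds the relaxation times of deterministic policies, and for $m=\kappa/\epsilon^2$, where $\kappa$ is an averaged version of the bias span. These bounds have no additional term in the mixing time or span. They imply the known optimal bounds in both parameters, and on controlled queues they are smaller by a factor proportional to the number of states. Our algorithm is value iteration with median-of-means estimates. The plug-in method provably cannot match it, whatever discount factor it uses.

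## 1 Introduction

We consider learning a near-optimal policy of an average-reward Markov decision process (AMDP) from a generative model, which returns an independent next state for any queried state-action pair. We focus on *oblivious* sampling, where the number of queries to each pair is fixed in advance.

Jin and Sidford [JS21] showed that $\widetilde O(A_{\rm tot}t_{\rm mix}/\epsilon^3)$ oblivious samples suffice when all deterministic policies mix in time $t_{\rm mix}$. They asked for a tight bound and for a weaker assumption. Both questions have since been answered. The best result, due to Zurek and Chen [ZC26], is $O(A_{\rm tot}H\epsilon^{-2}\log(A_{\rm tot}/\delta))$, where $H=O(t_{\rm mix})$ measures the span of the optimal bias. As a function of $H$ or $t_{\rm mix}$, this is optimal up to a constant.

Both parameters, however, are determined by the worst starting state. A stable queue with buffer size $L$ has $H$ and $t_{\rm mix}$ of order at least $L$, because a full buffer drains slowly. Yet the buffer is almost never full, and a short simulation evaluates any policy. It is well known that the cost of evaluating one Markov chain from stationarity is governed by its variance or relaxation time. In this paper we prove that the same is true of policy optimization.

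### 1.1 Problem Setup

An MDP $(\mathcal S,\mathcal A,P,r)$ has finitely many states and $A_{\rm tot}$ state-action pairs. Each pair $i=(s,a)$ has a known reward $r_i\in[0,1]$ and an unknown next-state distribution $p_i$. Policies are stationary, and may be randomized unless called deterministic. A policy $\pi$ has transition matrix $P^\pi$, reward vector $r^\pi$, and long-run average reward $V^\pi(s)$ from state $s$. Let $V^\star=\max_{\pi,s}V^\pi(s)$. We call $\pi$ *$\epsilon$-optimal* if $V^\pi(s)\ge V^\star-\epsilon$ for all $s$.

An *equilibrium* is a pair $(\pi,\nu)$ in which $\nu$ is a stationary distribution of $P^\pi$. Its *gain* is $\nu r^\pi$. Every $V^\pi(s)$ is the gain of some equilibrium of $\pi$, and $V^\star$ is attained by a deterministic policy [Put94]. Write $Y_k=\sum_{t<k}r_{s_t,a_t}$. We use three parameters, each taken to be infinite when its defining condition cannot be met.

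- **Evaluation time.** $t_{\rm eval}(\epsilon)$ is the least integer $m\ge2$ such that $\mathrm{Var}(Y_k/k)\le\epsilon^2$ for all $k\ge m$ and all equilibria $(\pi,\nu)$, with $s_0\sim\nu$. Let $\sigma^2$ be the supremum of $\mathrm{Var}(Y_k)/k$ over $k\ge1$ and all equilibria. Then $t_{\rm eval}(\epsilon)\le2+\sigma^2/\epsilon^2$.

- **Relaxation time.** $t_{\rm rel}$ is the least $T\ge1$ for which every deterministic $\pi$ has a unique stationary distribution $\nu$, satisfies
$$\|f-\nu f\|_{L^2(\nu)}\le T\,\|(I-P^\pi)f\|_{L^2(\nu)}\quad\text{for all }f,\tag{1}$$
and has spectral radius at most $1-1/T$ on its transient states, if there are any. Condition (1) is Chatterjee's definition [Cha23]. For an irreducible reversible chain, the best constant in (1) is the inverse spectral gap.

- **Averaged bias.** Let $h$ solve the optimality equation $V^\star+h(s)=\max_a\{r_{s,a}+p_{s,a}h\}$, and let a deterministic policy $\pi^\star$ attain the maxima. Define
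$$\kappa=1+\inf_{h,\pi^\star}\ \sup_{\nu}\ \sup_{t\ge0}\ \nu(P^{\pi^\star})^t|h|,$$
where $\nu$ ranges over the stationary distributions of deterministic policies.

For comparison, $t_{\rm mix}$ is the least $t\ge1$ such that every deterministic $\pi$ has a stationary distribution $\nu$ with $\max_s\|(P^\pi)^t(s,\cdot)-\nu\|_1\le1/2$. In a weakly communicating MDP the optimal bias $h^\star$ solves the optimality equation, and we put $H=1+\max h^\star-\min h^\star$. Adding a constant to $h^\star$ preserves the equation, so $\kappa\le H$.

### 1.2 Results

Our main result is the following upper bound.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1/2)$. There is an algorithm that is given a number $m$ and one of the promises*
$$\text{(a) } m\ge t_{\rm eval}(\epsilon/30),\qquad\text{(b) } m\ge t_{\rm rel}/\epsilon^2,\qquad\text{(c) } m\ge\kappa/\epsilon^2,$$
*and finds an $\epsilon$-optimal deterministic policy with probability at least $1-\delta$ from*
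$$O\big(A_{\rm tot}\,m\log(A_{\rm tot}/\delta)\big)$$
*oblivious samples. It runs in time polynomial in $A_{\rm tot}$, $m$ and $\log(1/(\epsilon\delta))$.*

In particular, $O(A_{\rm tot}(1+\sigma^2/\epsilon^2)\log(A_{\rm tot}/\delta))$ samples suffice. The next proposition compares the new parameters with the old ones.

**Proposition 1.**

1. *If $t_{\rm mix}<\infty$, then $\sigma^2\le9t_{\rm mix}$, $t_{\rm rel}\le5t_{\rm mix}$ and $\kappa\le H\le9t_{\rm mix}$.*
2. *The controlled queues with buffer size $L$ in Appendix A have $\sigma^2,t_{\rm rel},\kappa\le25$, whereas $H\ge L/8$ and $t_{\rm mix}\ge L/72$.*

Thus each part of Theorem 1 implies the optimal mixing-time bound, and part (c) implies the sample bound of [ZC26] on every weakly communicating MDP. On the queues, each part improves that bound by a factor $\Omega(|\mathcal S|)$.

The algorithm of [ZC26] is the plug-in method, which solves the MDP of empirical transition frequencies. No sharper analysis of that method can give part (a).

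**Theorem 2.** *For each $\epsilon\le1/16$ there is an AMDP with $\sigma^2=O(1)$ and $A_{\rm tot}=O(\epsilon^{-4})$ with the following property. Given $1\le n\le\epsilon^{-3}/20$ samples per pair, with probability at least $1-1/e$, no optimal policy of the empirical MDP is $\epsilon$-optimal. This holds simultaneously for all discount factors and for the empirical average-reward problem.*

On this instance, Theorem 1 needs only $O(\epsilon^{-2}\log(1/\epsilon))$ samples per pair at constant confidence. Finally, Theorem 1 is tight, and two natural weakenings of its hypotheses fail.

**Theorem 3.** *Consider algorithms whose sample counts are fixed in advance.*

1. *Let $T\ge4$ be an integer, $\epsilon\le1/8$, $\delta\le1/4$ and $A_{\rm tot}\ge9$. Finding an $\epsilon$-optimal deterministic policy with probability $1-\delta$ requires $\Omega(A_{\rm tot}T\epsilon^{-2}\log(A_{\rm tot}/\delta))$ samples, even if $\sigma^2,t_{\rm rel},\kappa\le9T$.*
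2. *If we only know that $\mathrm{Var}(Y_k)\le2k$ in equilibria of deterministic policies, no finite budget finds a $1/2$-optimal policy with probability $3/4$, even when $A_{\rm tot}=3$.*
3. *If we only know that the optimal policy has relaxation time $1$ and zero variance, finding a $1/4$-optimal policy with probability $3/4$ can require $\Omega(A_{\rm tot}^2)$ samples.*

### 1.3 Approach

Like [JS21], we solve a discounted MDP (DMDP) in place of the AMDP. Worst-case parameters enter the usual analysis at two points.

The first is concentration. Bernstein's inequality has a term proportional to the range of the value vector, and median-of-means estimates avoid this term. We show that our output is nearly optimal for a *surrogate model* whose rows are within $\chi^2$-divergence $O(\log(A_{\rm tot}/\delta)/n)$ of the true rows, where $n$ is the number of samples per pair. The rest of the analysis is deterministic.

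The second is the reduction from average to discounted reward. Under (a) or (b), a policy's discounted value is close to its gain only on states that are typical for that policy. To compare two policies we need states that are typical for both. In (a), we compare the output with the midpoint of its own equilibrium and an optimal one. In (b), we show that two policies with disjoint typical sets could be spliced into a deterministic policy with large relaxation time. In (c), the definition of $\kappa$ controls the optimal policy when it starts from an equilibrium of the output.

### 1.4 Previous Work

| Method | Samples, divided by $A_{\rm tot}$ |
|---|---|
| Stochastic mirror descent [JS20] | $\widetilde O(t_{\rm mix}^2\epsilon^{-2})$ |
| DMDP reduction [JS21] | $\widetilde O(t_{\rm mix}\epsilon^{-3})$ |
| DMDP reduction [WWY22] | $\widetilde O(H\epsilon^{-3})$ |
| DMDP reduction [WBG24] | $\widetilde O(t_{\rm mix}\epsilon^{-2})$ |
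| DMDP reduction [ZC24] | $\widetilde O(H\epsilon^{-2})$ |
| Discounted plug-in [ZC26] | $O(H\epsilon^{-2}\log(A_{\rm tot}/\delta))$ |
| **Theorem 1** | $O\big((1+\min\{\sigma^2,t_{\rm rel},\kappa\}\epsilon^{-2})\log(A_{\rm tot}/\delta)\big)$ |

**DMDPs.** We use the total-variance technique of [AMK13] and the leave-one-out construction of [AKY20]. To avoid a covering argument we use the Bellman residual bracketing of [ZC26], adapted here to a nonlinear estimator. Median of means goes back to [NY83]. The connection between $\chi^2$-balls and variance is standard in robust optimization [ND17].

**AMDPs.** Besides the results in the table, [ZC25] removes the need to know $H$, up to logarithmic factors. The variance-dependent regret bounds of [ZZC26] keep the span in their lower-order terms. For weakly coupled MDPs with uniformly mixing components, [WZWX26] replaces the bias by a Lyapunov function. Our proof of (c) follows [ZC24] in bounding the variance of the output policy through its own error.

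**Markov chains.** Chatterjee [Cha23] shows that relaxation time characterizes the convergence of empirical averages of one stationary chain, and that it is $O(t_{\rm mix})$. Lemma 5 below is the standard Poisson-equation calculation, also used there. Theorem 3(1) is a standard testing argument in the style of [JS21, ZC26], included for completeness.

### 1.5 Notation

Distributions are row vectors and functions are column vectors. We write $\|f\|_\nu^2=\nu(f^2)$, with inner product $\langle\cdot,\cdot\rangle_\nu$, and $\mathrm{Var}_p(f)=p(f^2)-(pf)^2$. Standard deviation is $\mathrm{sd}$, and $x_+=\max\{x,0\}$. Operations and inequalities on vectors are entrywise, and scalars also denote constant vectors.

## 2 Upper Bound

We first give the algorithm and construct the surrogate model. We then bound values in that model and prove the three parts of Theorem 1.

The algorithm has parameters $\beta\in(0,1/2]$ and $\eta,\zeta\in(0,1]$. Set $\gamma=1-\beta$ and $\alpha=\eta^2\beta/2$. For a transition model $Q$, the rescaled discounted value of $\pi$ is
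$$v_Q^\pi=\beta(I-\gamma Q^\pi)^{-1}r^\pi\in[0,1]^{\mathcal S}.$$
We abbreviate $v_P^\pi$ to $v^\pi$.

### 2.1 The Algorithm and the Surrogate Model

Let $J$ be the least odd integer with $J\ge2\log_2(2A_{\rm tot}/\delta)$, and let $b=\lceil8/\alpha\rceil$.

1. Draw $J$ batches of $b$ samples from each pair $i$. For $f\in\mathbb R^{\mathcal S}$, let $M_i(f)$ be the median of the $J$ batch averages of $f$.
2. Starting from $x=0$ and reusing the same samples, perform $\lceil\beta^{-1}\log(2/(\beta\zeta))\rceil$ iterations of
$$v(s)\leftarrow\max_a x_{s,a}\quad\text{for all }s,\qquad x_i\leftarrow\beta r_i+\gamma M_i(v)\quad\text{for all }i.$$
3. Output $\hat\pi(s)\in\arg\max_a x_{s,a}$.

The number of samples is
$$O\big(A_{\rm tot}\,\eta^{-2}\beta^{-1}\log(A_{\rm tot}/\delta)\big).\tag{2}$$

Each $M_i$ is $1$-Lipschitz in $\|\cdot\|_\infty$, so the iteration is a $\gamma$-contraction of the unit cube. Let $\hat x$ be its fixed point, and put $\hat v(s)=\max_a\hat x_{s,a}$. The last iterate is within $\beta\zeta/2$ of $\hat x$, so
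$$\hat x_{s,\hat\pi(s)}\ge\hat v(s)-\beta\zeta\quad\text{for all }s.\tag{3}$$

Let $\mathcal B_i$ be the compact convex set of distributions $q\ll p_i$ with $\chi^2(q\|p_i)=\mathrm{Var}_{p_i}(q/p_i)\le\alpha$. Define $U_i(f)=\max_{q\in\mathcal B_i}qf$. We call a model $Q$ *close* if each of its rows $q_i$ lies in $\mathcal B_i$.

**Lemma 1.** *For each fixed $f$, $\ \mathbb P(M_i(f)>U_i(f))\le\delta/(2A_{\rm tot})$.*

*Proof.* Write $p=p_i$. Let $f_{\max}$ be the maximum of $f$ on the support of $p$, and let $p'$ be $p$ conditioned on $\{f=f_{\max}\}$. If $p'\in\mathcal B_i$, then $U_i(f)=f_{\max}$ and the claim is trivial.

Otherwise, for $c<f_{\max}$, put $g=(f-c)_+$ and $q_c(s)=p(s)g(s)/(pg)$. The divergence $\chi^2(q_c\|p)=\mathrm{Var}_p(g)/(pg)^2$ is continuous in $c$ and tends to $0$ as $c\to-\infty$. It exceeds $\alpha$ for $c$ near $f_{\max}$, where $q_c=p'$. Choose $c$ so that it equals $\alpha$. Then
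$$U_i(f)\ge q_cf=c+\frac{p(g^2)}{pg}=c+(1+\alpha)pg.$$
Since $f\le c+g$, a batch average of $f$ exceeds $U_i(f)$ only if the batch average of $g$ exceeds $(1+\alpha)pg$. By Chebyshev's inequality this has probability at most $1/(b\alpha)\le1/8$. It happens in more than half of the batches with probability at most $2^J8^{-J/2}=2^{-J/2}$. ∎

The next lemma extends this bound to the data-dependent vector $\hat v$. It is the only further use of the randomness in the samples.

**Lemma 2 (Surrogate model).** *With probability at least $1-\delta$, there is a close model $Q$ such that*
$$v_Q^{\hat\pi}\ge v_Q^\pi-\zeta\quad\text{for every policy }\pi.\tag{4}$$

*Proof.* Fix a pair $i$. For $u\in\mathbb R$, let $v_u$ be the state-value vector at the fixed point of the iteration when $x_i$ is frozen at $u$. The family $(v_u)$ does not depend on the samples of pair $i$, and $\hat v=v_{\hat x_i}$. Moreover,
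$$\|v_u-v_{u'}\|_\infty\le\max\{|u-u'|,\ \gamma\|v_u-v_{u'}\|_\infty\},$$
so $u\mapsto v_u$ is $1$-Lipschitz. Hence the functions
$$F(u)=u-\beta r_i-\gamma M_i(v_u),\qquad F^+(u)=u-\beta r_i-\gamma U_i(v_u)$$
are continuous and increase at rate at least $\beta$. The zero of $F$ is $\hat x_i$. The zero $u^+$ of $F^+$ does not depend on the samples of pair $i$.

Condition on the other samples and apply Lemma 1 to $v_{u^+}$. Except with probability $\delta/(2A_{\rm tot})$, we get $F(u^+)\ge F^+(u^+)=0$, and so $\hat x_i\le u^+$. Then $F^+(\hat x_i)\le0=F(\hat x_i)$, which says that $M_i(\hat v)\le\max_{q\in\mathcal B_i}q\hat v$. Since $M_i(-f)=-M_i(f)$, the symmetric argument gives $M_i(\hat v)\ge\min_{q\in\mathcal B_i}q\hat v$, with the same failure probability.

Take a union bound over $i$. By convexity, there are $q_i\in\mathcal B_i$ with $q_i\hat v=M_i(\hat v)$ for all $i$. Thus $\hat v$ solves the Bellman equation of the model $Q$ with these rows, and $\hat v\ge v_Q^\pi$ for every $\pi$. Finally, (3) reads $\beta r^{\hat\pi}\ge(I-\gamma Q^{\hat\pi})\hat v-\beta\zeta$. Applying the nonnegative matrix $(I-\gamma Q^{\hat\pi})^{-1}$ gives $v_Q^{\hat\pi}\ge\hat v-\zeta$. ∎

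### 2.2 Values in a Close Model

The lemmas here hold for all close models and all policies, so we may apply them to objects that depend on the data. Expectations refer to the true model. Define
$$W^\pi(s)=\gamma^2\sum_{t\ge0}\gamma^t\,\mathbb E_s^\pi\big[\mathrm{Var}_{p_{s_t,a_t}}(v^\pi)\big].$$

**Lemma 3.** *If $Q$ is close, then $|v_Q^\pi-v^\pi|\le\eta\sqrt{W^\pi}$ for every $\pi$.*

*Proof.* By Cauchy–Schwarz, for every $f$,
$$|(q_i-p_i)f|\le\sqrt{\alpha\,\mathrm{Var}_{p_i}(f)}.\tag{5}$$
Let $\Lambda_t$ be the likelihood ratio of $Q$ to $P$ for the first $t$ transitions. Each of its factors has conditional second moment at most $1+\alpha$, so $\mathbb E_s^\pi\Lambda_t^2\le(1+\alpha)^t$. Expanding $v_Q^\pi-v^\pi=\gamma(I-\gamma Q^\pi)^{-1}(Q^\pi-P^\pi)v^\pi$ gives
$$\begin{aligned}|v_Q^\pi(s)-v^\pi(s)|&\le\sum_{t\ge0}\gamma^{t+1}\,\mathbb E_s^\pi\big[\Lambda_t\,|(q_{s_t,a_t}-p_{s_t,a_t})v^\pi|\big]\\&\le\sum_{t\ge0}\gamma^{t+1}\sqrt{\alpha(1+\alpha)^t\,\mathbb E_s^\pi\mathrm{Var}_{p_{s_t,a_t}}(v^\pi)}\\&\le\Big(\frac{\alpha}{1-\gamma(1+\alpha)}\Big)^{1/2}\sqrt{W^\pi(s)}.\end{aligned}$$
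The last two steps use Cauchy–Schwarz. Since $1-\gamma(1+\alpha)\ge\beta-\alpha\ge\beta/2$, the first factor is at most $\eta$. ∎

Averaging over an equilibrium turns this into a bound in terms of reward fluctuations alone.

**Lemma 4.** *If $Q$ is close and $(\pi,\nu)$ is an equilibrium with gain $\rho$, then*
$$\|v_Q^\pi-\rho\|_\nu\le\sqrt3\,\beta^2\sum_{k\ge1}\gamma^{k-1}\mathrm{sd}(Y_k).$$

*Proof.* Write $v=v^\pi$ and $i_t=(s_t,a_t)$. Let
$$G=\beta\sum_{t\ge0}\gamma^tr_{i_t}=\beta^2\sum_{k\ge1}\gamma^{k-1}Y_k.$$
By telescoping,
$$G=v(s_0)+\sum_{t\ge0}\gamma^t\big[\beta r_{i_t}+\gamma p_{i_t}v-v(s_t)\big]+\sum_{t\ge0}\gamma^{t+1}\big[v(s_{t+1})-p_{i_t}v\big].$$
The brackets are martingale differences for the filtration that reveals $s_0,a_0,s_1,a_1,\dots$ in turn. Orthogonality, stationarity and $\nu v=\rho$ give
$$\mathrm{Var}(G)\ge\|v-\rho\|_\nu^2+\frac{\nu W^\pi}{1+\gamma}.$$
By Lemma 3 and Cauchy–Schwarz,
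$$\|v_Q^\pi-\rho\|_\nu\le\|v-\rho\|_\nu+\sqrt{\nu W^\pi}\le\sqrt3\,\mathrm{sd}(G).$$
The triangle inequality for $\mathrm{sd}$ finishes the proof. ∎

**Lemma 5.** *Let $(\pi,\nu)$ be an equilibrium with gain $\rho$, and let $(I-P^\pi)h=r^\pi-\rho$. If the rewards lie in $[0,r_{\max}]\subseteq[0,1]$, then*
$$\mathrm{Var}(Y_k)/k\le\tfrac14+\min\{2\|h\|_\nu,\ 4r_{\max}\,\nu|h|\}.$$

*Proof.* Put $f_t=r_{s_t,a_t}-\rho$. Conditioning on the history through $s_{t+1}$ and telescoping gives
$$\mathrm{Var}(Y_k)=\sum_{t<k}\mathbb Ef_t^2+2\sum_{t<k}\mathbb E\big[f_t\,(h(s_{t+1})-h(s_k))\big].$$
Now use $\mathbb Ef_t^2\le1/4$, together with either Cauchy–Schwarz or $|f_t|\le r_{\max}$. ∎

We also need that surrogate values drift slowly along true trajectories.

**Lemma 6.** *Let $Q$ be close, let $(\pi,\nu)$ be an equilibrium with gain $\rho$ and $\pi$ deterministic, and put $w=v_Q^\pi$. For every $c\in[0,1]$,*
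$$\nu|w-P^\pi w|\le3\beta\qquad\text{and}\qquad|\nu w-\rho|\le\eta\sqrt{3\,\nu|w-c|}.$$

*Proof.* Drop the superscript $\pi$ and put $\xi=\gamma(Q-P)w$. Then
$$w-Pw=\beta(r-Pw)+\xi.\tag{6}$$
Let $\ell=\nu|w-c|$ and $y=\nu[P(w^2)-(Pw)^2]$. We have $\|\xi\|_\nu^2\le\alpha y$ by (5), and $\|w-c\|_\nu^2\le\ell\le1$. By stationarity and (6),
$$y=\nu[(w-c)^2-(Pw-c)^2]\le2\nu[(w-c)(w-Pw)]\le2\beta\ell+2\sqrt{\alpha\ell y}.$$
The last term is at most $2\alpha\ell+y/2$, so $y\le4(\beta+\alpha)\ell\le6\beta\ell$. Therefore $\|\xi\|_\nu\le\eta\beta\sqrt{3\ell}$. Taking absolute values in (6) gives the first claim. Averaging (6) over $\nu$ gives $\beta(\nu w-\rho)=\nu\xi$, and hence the second. ∎

### 2.3 Overlap of Typical Sets

The following structural lemma lets us compare deterministic policies under promise (b).

**Lemma 7 (Overlap).** *Let $T\ge t_{\rm rel}$ and $\theta=1/(16T)$. Let $\tau$ be an independent time with $\mathbb P(\tau=k)=\theta(1-\theta)^k$ for $k\ge0$. For $j=1,2$, suppose that a deterministic policy $\pi_j$, started from its stationary distribution, satisfies*
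$$\mathbb P(s_0,\dots,s_\tau\in B_j)\ge63/64.$$
*Then $B_1\cap B_2\ne\emptyset$.*

*Proof.* For a deterministic policy with matrix $P$ and stationary distribution $\nu$, let $R=\theta(I-(1-\theta)P)^{-1}$. Given $f$, solve $(I-P)g=f-\nu f$ with $\nu g=0$. By (1), $\|g\|_\nu\le T\|f\|_\nu$. We have $R(I-P)=\theta(I-RP)$, and $RP$ does not increase $\|\cdot\|_\nu$. Hence
$$\|Rf-\nu f\|_\nu\le2\theta T\|f\|_\nu=\tfrac18\|f\|_\nu.\tag{7}$$

*Step 1: each $B_j$ supports a slowly decaying function.* Take $R$ and $\nu$ for $\pi_j$, and define
$$K_jg(s)=\mathbb E_s^{\pi_j}\big[g(s_\tau)\,\mathbf 1\{s_0,\dots,s_\tau\in B_j\}\big].$$
Then $0\le K_j\le R$ entrywise. The function $u=1-K_j1$ takes values in $[0,1]$ and has $\nu u\le1/64$, so $\|u\|_\nu\le1/8$.

Let $\Psi(g)=\min\{1,\frac43K_jg\}$. Suppose that $0\le g\le1$ and that $d=1-g$ satisfies $\|d\|_\nu\le1/4$. Then $\nu d\le1/4$, and
$$0\le1-\Psi(g)\le\tfrac43\big(u+Rd-\tfrac14\big)_+\le\tfrac43\big(u+|Rd-\nu d|\big).$$
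By (7), $\|1-\Psi(g)\|_\nu\le\frac43(\frac18+\frac1{32})<\frac14$.

The map $\Psi$ is monotone and continuous. Its iterates from $g=1$ therefore decrease to a fixed point $g_j\ge0$ with $\|1-g_j\|_\nu\le1/4$. In particular, $g_j$ is nonzero, vanishes outside $B_j$, and satisfies $K_jg_j\ge\frac34g_j$.

*Step 2: splicing.* Suppose that $B_1$ and $B_2$ are disjoint. Choose a deterministic policy that agrees with $\pi_j$ on $B_j$ for both $j$, and let $R$ and $\nu$ now refer to it. The matrix $K_j$ depends only on the actions taken in $B_j$, so $Rg_j\ge K_jg_j\ge\frac34g_j$.

Choose $j$ with $\nu(B_j)\le1/2$, and put $g=g_j$. By (7) and Cauchy–Schwarz,
$$\tfrac34\|g\|_\nu^2\le\langle g,Rg\rangle_\nu\le(\nu g)^2+\tfrac18\|g\|_\nu^2\le\tfrac58\|g\|_\nu^2.$$
So $g$ is supported on the transient states. Since $g\ge0$ is nonzero and $Rg\ge\frac34g$, the transient block of $R$ has spectral radius at least $3/4$. But this radius equals $\theta/(1-(1-\theta)\lambda)$, where $\lambda\le1-1/T$ is the spectral radius of the policy's transient block. It is therefore at most $\theta T=1/16$, a contradiction. ∎

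### 2.4 Proof of Theorem 1

In each case we choose $\eta^{-2}\beta^{-1}=O(m)$ and $\zeta=\Theta(\epsilon)$. The sample bound then follows from (2), and the time bound from the iteration count. Let $Q$ be the model from Lemma 2, and let $(\hat\pi,\hat\nu)$ be any equilibrium of the output, with gain $\hat\rho$. It suffices to show that $\hat\rho\ge V^\star-\epsilon$.

**Part (a).** Take $\beta=1/m$, $\eta=1$ and $\zeta=\epsilon/30$. Let $m_0=t_{\rm eval}(\zeta)\le m$. In any equilibrium,
$$Y_k=Y_{k+m_0}-(Y_{k+m_0}-Y_k),$$
and the term in parentheses is distributed as $Y_{m_0}$. So $\mathrm{sd}(Y_k)\le\zeta(k+2m)$ for all $k$. Lemma 4 gives
$$\|v_Q^\pi-\nu r^\pi\|_\nu\le3\sqrt3\,\zeta\quad\text{for every equilibrium }(\pi,\nu).\tag{8}$$

Let $(\pi^\star,\nu^\star)$ be an equilibrium with gain $V^\star$. Define $\bar\nu=(\hat\nu+\nu^\star)/2$ and
$$\bar\pi(a\mid s)=\frac{\hat\nu(s)\hat\pi(a\mid s)+\nu^\star(s)\pi^\star(a\mid s)}{2\bar\nu(s)},$$
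with arbitrary actions where $\bar\nu(s)=0$. This is the usual averaging of state-action frequencies [Put94]. It makes $(\bar\pi,\bar\nu)$ an equilibrium with gain $(\hat\rho+V^\star)/2$.

Because $\hat\nu\le2\bar\nu$, we have $\|\cdot\|_{\hat\nu}\le\sqrt2\,\|\cdot\|_{\bar\nu}$. Applying (8), then (4), then (8) again,
$$\hat\rho+3\sqrt3\,\zeta\ \ge\ \hat\nu v_Q^{\hat\pi}\ \ge\ \hat\nu v_Q^{\bar\pi}-\zeta\ \ge\ \frac{\hat\rho+V^\star}2-3\sqrt6\,\zeta-\zeta.$$
Hence $V^\star-\hat\rho\le2(3\sqrt3+3\sqrt6+1)\zeta<\epsilon$.

**Part (b).** Let $T=m\epsilon^2\ge t_{\rm rel}$. Take $\beta=1/(500^2m)$, $\eta=1$ and $\zeta=\epsilon/3$, so that $\sqrt{T\beta}=\epsilon/500$.

Consider any deterministic $\pi$, with stationary distribution $\nu$ and gain $\rho$, and put $w=v_Q^\pi$. By (1), the solution of $(I-P^\pi)h=r^\pi-\rho$ with $\nu h=0$ has $\|h\|_\nu\le T/2$. Lemma 5 gives $\mathrm{Var}(Y_k)\le2Tk$. Lemma 4 and Jensen's inequality then give $\nu|w-\rho|\le\sqrt{6T\beta}$.

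Let $B^\pi=\{s:|w(s)-\rho|<\epsilon/3\}$. The process
$$|w(s_t)-\rho|+\sum_{j<t}|w-P^\pi w|(s_j)$$
is a nonnegative submartingale. Let $\tau$ be as in Lemma 7, so that $\mathbb E\tau\le16T$. Apply Doob's maximal inequality conditionally on $\tau$, and use Lemma 6. With $s_0\sim\nu$, this gives
$$\mathbb P(s_t\notin B^\pi\text{ for some }t\le\tau)\le\frac{\sqrt{6T\beta}+48T\beta}{\epsilon/3}<\frac1{64}.$$

Let $\pi^\star$ be a deterministic optimal policy. By Lemma 7, some state $s$ lies in both $B^{\hat\pi}$ and $B^{\pi^\star}$. At this state, (4) gives
$$\hat\rho+\epsilon/3>v_Q^{\hat\pi}(s)\ge v_Q^{\pi^\star}(s)-\epsilon/3>V^\star-2\epsilon/3.$$

**Part (c).** Take $\zeta=\epsilon/11$, $\eta=\sqrt\zeta$ and $\beta=\zeta/(m\epsilon^2)$, so that $\beta\kappa\le\zeta$. Choose $h$ and $\pi^\star$ for which the supremum in the definition of $\kappa$ is at most $\kappa$. Write $P_\star=P^{\pi^\star}$ and $f=v^{\pi^\star}-V^\star$. The optimality equation gives
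$$f=\beta(I-\gamma P_\star)^{-1}(I-P_\star)h=\beta h-\beta^2\sum_{j\ge0}\gamma^jP_\star^{j+1}h.$$
Therefore $\hat\nu P_\star^t|f|\le2\beta\kappa\le2\zeta$ for all $t\ge0$.

Since $\gamma P_\star f=f-\beta(r^{\pi^\star}-V^\star)$, we also have
$$\gamma^2\big[P_\star(f^2)-(P_\star f)^2\big]\le\gamma P_\star(f^2)-f^2+2\beta|f|.$$
Apply $\sum_{t\ge0}\gamma^tP_\star^t$ to both sides. The left side becomes $W^{\pi^\star}$, and the first two terms on the right telescope to $-f^2$. Hence $\hat\nu W^{\pi^\star}\le4\zeta$.

Put $w=v_Q^{\hat\pi}$. By (4) and Lemma 3,
$$\hat\nu(V^\star-w)_+\le\zeta+\hat\nu|f|+\eta\sqrt{\hat\nu W^{\pi^\star}}\le5\zeta.$$
Lemma 6 with $c=V^\star$ gives
$$\hat\nu w-\hat\rho\le\sqrt{3\zeta\,\hat\nu|w-V^\star|}\le\hat\nu|w-V^\star|+\zeta.$$
Combining the two bounds,
$$V^\star-\hat\rho\le\hat\nu(V^\star-w)+\hat\nu|w-V^\star|+\zeta=2\hat\nu(V^\star-w)_++\zeta\le11\zeta=\epsilon.\qquad∎$$

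**Remark 1 (Fixed budget).** Suppose we have $n$ samples per pair, with $n$ at least a large constant times $\log(A_{\rm tot}/\delta)$. Take $\eta=1$ and $\beta=\Theta(\log(A_{\rm tot}/\delta)/n)$. Lemma 4 bounds the left side of (8) by $\sigma\sqrt{3\beta}$. The proof of (a) then gives error $O(\sigma\sqrt{\log(A_{\rm tot}/\delta)/n}+\zeta)$, without any knowledge of $\sigma$.

## 3 Lower Bound

We first separate Theorem 1 from the plug-in method, and then prove the information-theoretic limits.

### 3.1 The Plug-in Method

The hard instance combines a small delayed reward, which rules out short horizons, with rare large rewards, which mislead empirical means at long horizons.

*Proof of Theorem 2.* Let $\ell=\lceil\epsilon^{-2}\rceil$. All decisions are made at one *hub* state, which has three kinds of action.

- *Stay* pays $2\epsilon$ and remains at the hub.
- *Tour* traverses a deterministic cycle of $2\ell$ steps back to the hub. The first $\ell$ steps pay $0$ and the last $\ell$ steps pay $8\epsilon$ each.
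- Each of $\ell^2$ *gambles* pays $0$. With probability $\ell^{-2}$ it enters a common deterministic path of $\ell$ prize states, which pay $1$ each and lead back to the hub. Otherwise it remains at the hub.

The gains are $2\epsilon$, $4\epsilon$ and $1/(\ell+1)$ respectively. A policy that never tours is therefore not $\epsilon$-optimal.

*The variance is bounded.* Write $r=r'+r''$, where $r''$ is the indicator of the prize states. Fix an equilibrium. For each of the two rewards, take the solution $h'$ or $h''$ of the equation in Lemma 5 that vanishes at the hub. It equals the sum of centered rewards until the hub is reached, which takes at most $2\ell$ steps.

For $r'$ we have $r_{\max}=8\epsilon$ and $|h'|\le16\epsilon\ell$. The prize states have total stationary mass at most $1/\ell$. So $|h''|\le\ell$ on them and $|h''|\le2$ elsewhere, which gives $\nu|h''|\le3$. By Lemma 5 both reward sums have variance $O(k)$, and hence $\sigma^2=O(1)$.

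*The empirical optimum never tours.* With probability at least $1-(1-\ell^{-2})^{\ell^2}\ge1-1/e$, some gamble has empirical success probability $\hat p\ge1/n$. Then $\hat p\ell\ge20\epsilon$.

Suppose that touring is empirically optimal for some $\gamma=1-\beta\in[0,1)$. Its rescaled value at the hub is
$$v=\frac{8\epsilon\gamma^\ell}{1+\gamma^\ell}\le4\epsilon\le\frac14.$$
Comparison with staying gives $v\ge2\epsilon$, so $\gamma^\ell\ge1/3$. Thus $\gamma(1-\gamma^\ell)=\beta\sum_{j=1}^\ell\gamma^j\ge\beta\ell/3$. Playing this gamble once, and touring afterwards, changes the empirical value by
$$\gamma\hat p(1-\gamma^\ell)(1-v)-\beta v\ge\beta(\hat p\ell/4-4\epsilon)>0.$$
This contradicts optimality. Without discounting, the same gamble has empirical gain $\hat p\ell/(1+\hat p\ell)\ge20\epsilon/(1+20\epsilon)>4\epsilon$, so touring is again suboptimal. ∎

### 3.2 Limits for General Algorithms

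*Proof of Theorem 3.* In parts 1 and 2 the states are $0$ and $1$, and the reward equals the state.

**Part 1.** State $1$ has one action, which leaves with probability $1/T$. State $0$ has $K=A_{\rm tot}-1$ actions. In instance $j$, action $j$ leaves with probability $(1+8\epsilon)/T$ and the others leave with probability $1/T$. Action $j$ has gain $\frac12+\frac{2\epsilon}{1+4\epsilon}>\frac12+\epsilon$, while the others have gain $\frac12$. Also $t_{\rm mix}\le T$, so Proposition 1 gives the stated parameter bounds.

If the total budget is $N$, a set $I$ of at least $K/2$ actions receives at most $2N/K$ samples each. Fix $i\in I$. On instance $i$, some $j\in I\setminus\{i\}$ is output with probability at most $\delta/(|I|-1)$. On instance $j$, it is output with probability at least $1-\delta$.

The two instances differ in two rows. In each, the KL divergence per sample is at most the $\chi^2$-divergence, which is at most $128\epsilon^2/T$. The data-processing inequality gives
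$$\frac{512N\epsilon^2}{KT}\ge(1-\delta)\log\frac{|I|-1}{\delta}-\log2=\Omega\Big(\log\frac K\delta\Big).$$

**Part 2.** Let $p\le1/10$. State $0$ has one action, which leaves with probability $p^2$. State $1$ has a good action that leaves with probability $p^4$ and a bad action that leaves with probability $p$.

A two-state chain with leaving probabilities $x,y$ has reward autocovariances $xy(x+y)^{-2}(1-x-y)^t$. So $\mathrm{Var}(Y_k)/k\le2xy/(x+y)^3$, which is at most $2$ for both deterministic policies. The good action has gain at least $0.99$. A policy that gives it weight at most $1/2$ has gain at most $2p\le0.2$.

Run the algorithm against a fictitious oracle under which neither action leaves state $1$. One of the two actions receives weight above $1/2$ with probability at most $1/2$. Make that action the good one. With at most $1/(10p)$ samples, the real and fictitious runs can be coupled to agree with probability at least $0.9$. The success probability is then at most $0.6$, and $p$ can be arbitrarily small.

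**Part 3.** A hub has $\ell\ge2$ actions, each paying $1$. The good action always remains at the hub. Each other action, with probability $1/\ell$, enters a deterministic path of $\ell$ zero-reward states leading back to the hub, and otherwise remains. So $A_{\rm tot}=2\ell$.

The optimal policy has one recurrent state and a nilpotent transient block. It therefore has relaxation time $1$ and zero variance. Its gain is $1$, whereas weight at most $1/2$ on the good action gives gain at most $2/3$. With at most $\ell^2/20$ samples, two actions receive at most $\ell/10$ samples in total. The coupling of part 2, applied to these two actions, again bounds the success probability by $0.6$. ∎

## 4 Discussion

We have shown that mixing time and bias span can be replaced by stationary variance, relaxation time or averaged bias, with no loss in the optimal rate. Two directions remain open.

**A single parameter.** Parts (a) and (b) use a discount horizon of order $m$, whereas part (c) uses one of order $\epsilon m$. We do not know a natural parameter below all three quantities that is attained by one choice of horizon.

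**Running time.** Our algorithm makes $\widetilde O(1/\beta)$ passes over its samples. It would be interesting to obtain the same guarantees in time nearly linear in the number of samples.

## A Omitted Proofs for the Comparison of Parameters

*Proof of Proposition 1, part 1.* Put $t=t_{\rm mix}$. Every randomized policy has a single recurrent class. Otherwise, choosing one supported action per state would give a deterministic policy with two disjoint closed sets. So for any $\pi$, with gain $\rho$, the equation $(I-P^\pi)h=r^\pi-\rho$ has a solution. Shift it so that $\max h=-\min h=D$.

Since $|P^\pi h-h|\le1$, at each state with $h(s)>0$ we can choose an action with $p_{s,a}h\ge h(s)-1$. At every other state we can choose one with $p_{s,a}h\le h(s)+1$. The matrix $P'$ of this deterministic policy satisfies
$$P'h_+\ge h_+-1,\qquad P'(-h)_+\ge(-h)_+-1.$$
One of the sets $\{h>0\}$ and $\{h<0\}$ has stationary mass at most $1/2$ under $P'$. By symmetry, assume it is the first. Starting at a maximizer of $h$, the chain lies in this set at time $t$ with probability at most $3/4$. Hence $D-t\le3D/4$, so $D\le4t$.

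Lemma 5 now gives $\sigma^2\le1/4+8t\le9t$. Applying the same bound on $D$ to $h^\star$ and a policy greedy for it gives $H\le1+8t\le9t$.

For the relaxation time, fix a deterministic policy with matrix $P$ and stationary distribution $\nu$. Put $E_k=P^k-\mathbf 1\nu$. We always have $\|E_kf\|_\nu\le\|f\|_\nu$. For $k\ge t$, submultiplicativity bounds the absolute row sums of $E_k$ by $2^{-\lfloor k/t\rfloor}$. Also $\sum_s\nu(s)|E_k(s,s')|\le2\nu(s')$. By Cauchy–Schwarz,
$$\|E_kf\|_\nu^2\le2^{1-\lfloor k/t\rfloor}\|f\|_\nu^2\qquad(k\ge t).$$
Since $f-\nu f=\sum_{k\ge0}E_k(I-P)f$, inequality (1) holds with constant $t(1+\sum_{j\ge0}2^{-j/2})<5t$. Finally, the $t$-th power of the transient block has row sums at most $1/4$. Its spectral radius $\lambda$ therefore satisfies $1/(1-\lambda)=\sum_{k\ge0}\lambda^k\le4t/3$. ∎

*Proof of Proposition 1, part 2.* The states are $0,\dots,L$, each with any number of actions. Every action moves up by one with a probability in $[1/8,1/4]$ if $s<L$, moves down by one with a probability in $[1/2,3/4]$ if $s>0$, and otherwise stays. Rewards lie in $[3/4,1]$ at state $0$ and in $[0,1/4]$ elsewhere.

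Every policy induces an irreducible reversible chain with $\nu(s+1)\le\nu(s)/2$. Given $f$, let $d(s)=f(s)-f(s-1)$ for $s\ge1$ and $d(s)=0$ for $s\le0$. Then $f(s)-f(0)=\sum_{j\ge0}d(s-j)$, so
$$\|f-\nu f\|_\nu\le\|f-f(0)\|_\nu\le\sum_{j\ge0}2^{-j/2}\|d\|_\nu\le\sqrt{12}\,\|d\|_\nu.$$
Reversibility gives
$$\langle f-\nu f,(I-P^\pi)f\rangle_\nu=\sum_{s\ge1}\nu(s)P^\pi(s,s-1)\,d(s)^2\ge\tfrac12\|d\|_\nu^2.$$
By Cauchy–Schwarz, (1) holds with $T=24$ for all policies, including randomized ones. Hence $t_{\rm rel}\le24$, and $\sigma^2\le25$ by Lemma 5.

Normalize $h^\star(0)=0$, and let $\tau_0$ be the hitting time of state $0$. Then
$$h^\star(s)=\mathbb E_s^{\pi^\star}\sum_{t<\tau_0}(r_{s_t,a_t}-V^\star).$$
The downward drift is at least $1/4$, so $|h^\star(s)|\le\mathbb E_s\tau_0\le4s\le4\phi(s)$, where $\phi(s)=(3/2)^s$. Every policy satisfies $P^\pi\phi\le\frac{23}{24}\phi+\frac16$. So every stationary distribution has $\nu\phi\le4$, and applying $P^{\pi^\star}$ preserves this bound. Thus $\kappa\le17$.

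Finally, $\nu(0)\ge1/2$ gives $V^\star\ge3/8$. Reaching $0$ from $L$ takes at least $L$ steps, each paying at most $1/4$, so $h^\star(L)\le-L/8$. Therefore $H\ge L/8$, and part 1 gives $t_{\rm mix}\ge L/72$. ∎
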